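# ON THE PRICE OF THE SUM RULE FOR REPRESENTATIVES OF QUASIDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

Suppose that one quasidifferential is chosen for every quasidifferentiable function on $\mathbb R^n$, so that the sum rule holds as an inclusion up to a relative error $\varepsilon$. We estimate the least worst-case factor by which the chosen superdifferentials exceed the smallest possible radius. This factor is at most $2$ for $n\le2$. It lies between two positive powers of $\log(1/\varepsilon)$ for $n=3$, and between two positive powers of $1/\varepsilon$ for $n\ge4$. In the last case the upper exponent is $1$, and the lower one tends to $1$ as $n\to\infty$.

*AMS subject classification:* 49J52, 52A20, 90C26.

*Key words:* quasidifferential calculus, kernels, pairs of convex sets, martingales.

## 1. Introduction

Let $\mathcal H$ be the space of differences of finite sublinear functions on $\mathbb R^n$. A function $f$ is quasidifferentiable at $x$, in the sense of [4], if $h=f'(x;\cdot)$ exists and belongs to $\mathcal H$. Put

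$$\mathcal C(h):=\{q\mid q\text{ and }h+q\text{ are sublinear}\}.$$

The quasidifferentials $[\underline\partial f(x),\overline\partial f(x)]$ correspond to the elements $q\in\mathcal C(h)$: the support functions of $\underline\partial f(x)$ and $-\overline\partial f(x)$ are $h+q$ and $q$. By a *representative* we mean a map $Q$ on $\mathcal H$ with $Qh\in\mathcal C(h)$ for all $h$.

The lack of an automatic representative was pointed out in [10]. Xia [16] proposed the kernel, which is built from the superderivative

$$\bar h(d):=\inf_{q\in\mathcal C(h)}\big(q(d)+q(-d)\big).\tag{1.1}$$

Under two hypotheses, $(H^+)$ and $(H^-)$, he showed that $\bar h\in\mathcal C(h)$ and gave rules of calculus. In the plane, minimal quasidifferentials are unique up to translation [9], [14], and the kernel is always a quasidifferential; see also [8]. In $\mathbb R^3$ this uniqueness fails [9], and later work on kernels treats special classes of functions [11], [17]. The directed subdifferential [1] has an exact calculus in all dimensions, but it is not a pair of convex sets.

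We ask how small any representative can be if it is to have a calculus. No representative is additive. Indeed, additivity gives $Qp+Q(-p)=0$, so $Q(-p)$ is linear, which is impossible for a nonlinear sublinear $p$. (The equality in [16, Rule 3.1] involves only the quasidifferentials obtained from those of the summands.) We therefore ask for an inclusion, as in Clarke's calculus, and we allow an error.

Write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm and $\mathbb B$ for the Euclidean unit ball. Put $|q|_\infty:=\max_{|d|=1}|q(d)|$. For sublinear $q$ this equals $\max_{|d|=1}q(d)$ and is the Lipschitz constant of $q$. Define

$$\rho(h):=\min_{q\in\mathcal C(h)}|q|_\infty,\qquad \|h\|:=\min_{q\in\mathcal C(h)}\big(|q|_\infty+|h+q|_\infty\big).$$

Thus $\rho(h)$ is the least radius of a superdifferential, $\rho(h)\le\|h\|$, and $\|\cdot\|$ is a complete norm on $\mathcal H$. A representative is of *type* $(\kappa,\varepsilon)$ if, for all $h,h_1,h_2\in\mathcal H$,

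$$|Qh|_\infty\le\kappa\rho(h),\tag{1.2}$$

$$Q(h_1+h_2)\le Qh_1+Qh_2+\varepsilon\big(\rho(h_1)+\rho(h_2)\big)|\cdot|.\tag{1.3}$$

For the chosen sets, (1.3) says that

$$\overline\partial(f_1+f_2)(x)\subset\overline\partial f_1(x)+\overline\partial f_2(x)+\varepsilon\big(\rho(h_1)+\rho(h_2)\big)\mathbb B,$$

and the same for $\underline\partial$. Let $\kappa_n(\varepsilon)$ be the infimum of those $\kappa$ for which a representative of type $(\kappa,\varepsilon)$ exists. Below, $c$ and $C$ are positive constants depending at most on $n$.

**Theorem 1.1.** Let $0<\varepsilon\le1/2$. Then

$$\begin{aligned}
&\kappa_n(\varepsilon)\le2 &&(n\le2),\\
c\log^{1/8}(1/\varepsilon)\le{}&\kappa_n(\varepsilon)\le C\log^3(1/\varepsilon)&&(n=3),\\
c\,\varepsilon^{-\alpha_n}\le{}&\kappa_n(\varepsilon)\le C\varepsilon^{-1}&&(n\ge4),
\end{aligned}$$

where $\alpha_n\ge1/36$ and $\alpha_n\to1$ as $n\to\infty$.

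So, besides the familiar break between dimensions two and three, there is a second one between dimensions three and four. The lower bounds, proved in Section 2, use only piecewise linear functions. The upper bounds, proved in Section 3, come from explicit representatives that also obey the rules for linear combinations and maxima, with the same error. On any $N$-dimensional space of directional derivatives on $\mathbb R^3$, the error in the sum rule can be removed altogether, at a cost $C\log^3N$ relative to $\|\cdot\|$.

Several ideas are borrowed. We test a separately convex function along a process that moves one variable at a time, as in Burkholder's method [3]. Testing differences of convex functions along curves is classical; see [15]. The construction in $\mathbb R^3$ uses a generalized Steiner point [5], with a Laplace density suggested by differential privacy [7].

## 2. Size of representatives under the sum rule

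In this section we assume only that $Q$ satisfies (1.2) and (1.3) for piecewise linear functions, with $\rho$ replaced by the larger quantity $\|\cdot\|$. Let $1\le m\le n-1$. We write points of $\mathbb R^n$ as $(y,t,z)$, where $y\in\mathbb R^m$ and $t\in\mathbb R$.

A convex function $v$ on $\mathbb R^m$ is *sharp* on a finite set $P$ if $\partial v(p)$ contains a ball of radius $1$ for every $p\in P$. Let $\Gamma(P)$ be the least Lipschitz constant of such a function. It is finite, increases with $P$, and is invariant under translations and dilations of $P$.

**Lemma 2.1.** Let $E$ be a finite subset of the unit ball of $\mathbb R^m$, and put

$$g_p(y,t,z):=\max\{0,\ t\eta-|y-tp|_1\},\qquad p\in E.$$

If $\eta>0$ is small enough, then $\|\sum_{p\in P}\pm g_p\|\le C\Gamma(P)$ for all $P\subset E$ and all signs.

**Proof.** Let $P\ne\emptyset$ and $\lambda:=3m\Gamma(P)$. There are a convex $\lambda$-Lipschitz function $u$ with $u(0)=0$ and affine functions $\ell_p$, $p\in P$, such that $\ell_p(p)=u(p)$ and $u(y)\ge\ell_p(y)+3|y-p|_1$. Define

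$$k_p(y):=\ell_p(y)+|y-p|_1+\max\{\eta,|y-p|_1\}+4\lambda\eta .$$

Then $k_p>u$ where $|y-p|_1\le2\eta$, and $k_p<u$ where $|y-p|_1\ge(4\lambda+2)\eta$. Choose $\eta$ so small that the $\ell_1$ balls of radius $(4\lambda+2)\eta$ about the points of $E$ are disjoint and lie in $2\mathbb B$. One $\eta$ serves for all $P\subset E$. The convex function

$$\tilde u(y):=\max\Big\{u(y),\ \max_{p\in P}k_p(y),\ 2\lambda(|y|-4)\Big\}$$

coincides with $k_p$ near the support of

$$g_p(y,1,0)=\max\{\eta,|y-p|_1\}-|y-p|_1 .$$

Hence $\tilde u+\sum_{p\in P}\pm g_p(\cdot,1,0)$ is locally convex, and therefore convex.

Both this function and $\tilde u$ equal $2\lambda(|y|-4)$ for $|y|\ge8$. Extend them homogeneously to $t>0$, and by $2\lambda(|y|-4t)$ to $t\le0$. The extensions are continuous, and locally convex away from the origin of $\mathbb R^{m+1}$, so they are sublinear. They are at most $10\lambda$ on the unit sphere, and their difference is $\sum_{p\in P}\pm g_p$. $\square$

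A *test* consists of the following objects, adapted to a filtration $(\mathcal F_k)_{k=0}^T$ on a finite probability space:

(T1) a martingale $X_k$ in $\mathbb R^m$ with $X_0=0$;

(T2) finite sets $P_0\subset\dots\subset P_T\subset\mathbb R^m$;

(T3) numbers $G_k\ge0$, $k<T$, such that on each atom of $\mathcal F_k$,

$$\mathbb E[v(X_{k+1})\mid\mathcal F_k]\ge v(X_k)+G_k\quad\text{for every convex }v\text{ sharp on }P_k .$$

The *gain* of the test is $G:=\mathbb E\sum_kG_k$. The test has *radius* $r$ if all $X_k$ and $P_k$ lie in $r\mathbb B$, and *size* $N$ if $P_T$ never has more than $N$ points.

**Lemma 2.2.** Every test of radius $r$ and size $N$ satisfies

$$G\le C(\kappa+\varepsilon N)\,r\,\mathbb E\,\Gamma(P_T).$$

**Proof.** By dilation we may take $r=1$. Apply Lemma 2.1 to the union $E$ of all possible sets $P_T$. For $P\subset E$ with $j$ points, define

$$\Phi_P(y):=\sum_{\sigma\in\{-1,1\}^P}Q\Big(2^{-j}\sum_{p\in P}\sigma_pg_p\Big)(y,1,0).$$

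This function is convex, and $\Phi_\emptyset=0$. By (1.2), $\Phi_P\le C\kappa\Gamma(P)$ on $\mathbb B$.

Next let $p\in E\setminus P$. Apply (1.3) to

$$2^{-j}h=2^{-j-1}(h+g_p)+2^{-j-1}(h-g_p),\qquad h=\sum_{p'\in P}\sigma_{p'}g_{p'},$$

and sum over $\sigma$. This gives

$$\Phi_{P\cup\{p\}}\ge\Phi_P-C\varepsilon\,\Gamma(P\cup\{p\})\quad\text{on }\mathbb B.\tag{2.1}$$

Finally, let $p\in P$. A term of $\Phi_P$ with $\sigma_p=1$ remains convex near $p$ after $2^{-j}|y-p|_1$ is subtracted. Its subdifferential at $p$ therefore contains a ball of radius $2^{-j}$. There are $2^{j-1}$ such terms, so $2\Phi_P$ is sharp on $P$.

Put $Y_k:=\Phi_{P_k}(X_k)$. By (T3),

$$\mathbb E\,\Phi_{P_k}(X_{k+1})\ge\mathbb EY_k+\tfrac12\mathbb EG_k .$$

By (2.1), along every path,

$$Y_{k+1}\ge\Phi_{P_k}(X_{k+1})-C\varepsilon\,\#(P_{k+1}\setminus P_k)\,\Gamma(P_T),\qquad Y_0\ge-C\varepsilon\,\#P_0\,\Gamma(P_T).$$

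Summing, we obtain $\tfrac12G-C\varepsilon N\,\mathbb E\Gamma(P_T)\le\mathbb EY_T\le C\kappa\,\mathbb E\Gamma(P_T)$. $\square$

We need tests with large gain and small $\Gamma(P_T)$. In the next three lemmas $m\in\{2,3\}$. For an integer $K\ge2$ put

$$p_j:=\tfrac18\big(j/K,\dots,(j/K)^m\big),\qquad\Pi:=\{p_1,\dots,p_K\}.$$

Note that $|p_j|<1/4$.

**Lemma 2.3.** If $v$ is convex and sharp on $x+\Pi$, then

$$\sum_{i=1}^m\big(v(x+e_i)+v(x-e_i)-2v(x)\big)\ge cK .$$

**Proof.** Denote the sum by $\Delta$. After subtracting an affine function, we may assume $v\ge v(x)=0$. Then $v\le\Delta$ on the convex hull of the points $x\pm e_i$, which contains $x+\frac12\mathbb B$. Hence all subgradients at points of $x+\Pi$ have length at most $4\Delta$.

Let $b_j$ be the center of a unit ball in $\partial v(x+p_j)$. Monotonicity of $\partial v$ gives

$$\langle b_{j+1}-b_j,\,p_{j+1}-p_j\rangle\ge2|p_{j+1}-p_j|\ge\frac1{4K}.$$

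The sum of the left-hand sides over $j<K$ is thus at least $1/8$. The first and second differences of the $p_j$ are $O(1/K)$ and $O(1/K^2)$. Summation by parts therefore bounds the same sum by $C\Delta/K$. $\square$

**Lemma 2.4.** Let $S\subset\mathbb Z^m$ have $s\ge1$ points. There are a smooth convex $1$-Lipschitz function $u_S$ and unit vectors $a_x$, $x\in S$, such that

$$D^2u_S\ge cs^{-1/m}\,a_x\otimes a_x\quad\text{on }x+\tfrac12\mathbb B .$$

**Proof.** By the theorem of Brenier and McCann [2], [12], there is a convex function $\psi$ on the open unit ball whose gradient carries normalized Lebesgue measure to the uniform measure on $S$. The function

$$v(y):=\sup_{|b|<1}\big(\langle b,y\rangle-\psi(b)\big)$$

is convex and $1$-Lipschitz, and $\partial v(x)\supset\{\nabla\psi=x\}$. For $x\in S$ the latter set occupies the fraction $1/s$ of the ball. It therefore contains points $b,b'$ with $|b-b'|\ge s^{-1/m}/2$.

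Along the ray from $x$ in a unit direction $\theta$, the derivative of $v$ is at least $\max\{\langle b,\theta\rangle,\langle b',\theta\rangle\}$. The mean of this over $\theta$ is $c|b-b'|$. Integrate the Laplacian of $v$ by parts against a fixed radially decreasing cutoff centered at $x$. We find that the positive semidefinite matrix $D^2v(x+\mathbb B)$, the Hessian measure of $x+\mathbb B$, has trace at least $cs^{-1/m}$. Let $a_x$ be a unit eigenvector for its largest eigenvalue.

Let $u_S$ be the convolution of $v$ with a smooth, compactly supported probability density that is at least $c$ on $2\mathbb B$. Then $D^2u_S(y)\ge c\,D^2v(x+\mathbb B)$ for $|y-x|\le1/2$. $\square$

Lemma 2.4 supplies curvature in only one direction at each site, and we have no control over that direction. The set $\Pi$ is chosen so that any direction suffices.

**Lemma 2.5.** If $R\ge1$ and $S\subset\mathbb Z^m\cap R\mathbb B$ has $s\ge1$ points, then

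$$\Gamma(S+\Pi)\le C\big(R+K^{2m}s^{1/m}\big).$$

**Proof.** Let $w:=c_0K^{-m}\le1$, with a small constant $c_0$. We claim that a slab $\{y\mid|\langle y-y_0,a\rangle|\le w\}$, $|a|=1$, contains at most $m$ points of $\Pi$. Otherwise a polynomial of degree at most $m$, whose nonconstant coefficients form the vector $a/8$, would be bounded by $w$ at $m+1$ of the points $j/K$. Lagrange's formula would bound its coefficients by $CK^mw=Cc_0$, a contradiction.

Fix a function $\chi$ with compact support in $\{|y|<1/4\}$, equal to $|y|$ near $0$ and smooth elsewhere. In the sense of distributions, $D^2\chi\ge-CI$. Take $u_S$ and $a_x$ from Lemma 2.4, and put

$$A_x:=I+(w^{-1}-1)\,a_x\otimes a_x,\qquad \varphi_x(y):=\sum_{j=1}^K\chi\big(A_x(y-x-p_j)\big).$$

By the claim, no point belongs to the supports of more than $m$ terms of this sum. Hence

$$D^2\varphi_x\ge-C\big(I+w^{-2}a_x\otimes a_x\big).$$

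The functions $\varphi_x$ are supported in the disjoint open balls of radius $1/2$ about the points $x\in S$. These balls lie in $2R\mathbb B$, where the Hessian of $R\sqrt{R^2+|y|^2}$ is at least $cI$. For a large constant $C_1$, the function

$$u(y):=C_1\Big(R\sqrt{R^2+|y|^2}+w^{-2}s^{1/m}u_S(y)\Big)+\sum_{x\in S}\varphi_x(y)$$

is therefore convex.

Near $x+p_j$, $u$ is the sum of $|A_x(y-x-p_j)|$ and a smooth function. Since $A_x\mathbb B\supset\mathbb B$, it is sharp on $S+\Pi$. The slopes of a convex function on a line lie between its slopes at infinity, and $\sum\varphi_x$ has compact support. So the Lipschitz constant of $u$ is at most $C_1(R+w^{-2}s^{1/m})$. $\square$

**Theorem 2.6.** For all sufficiently small $\varepsilon>0$, one has $\kappa\ge c\log^{1/8}(1/\varepsilon)$ if $n=3$, and $\kappa\ge c\,\varepsilon^{-1/36}$ if $n\ge4$.

**Proof.** Take $m=2$ in the first case and $m=3$ in the second. Let $R$ be a large integer. Run a simple random walk $X_k$ on $\mathbb Z^m$ from $0$, and stop it at the first time $\tau$ at which $|X_\tau|\ge R$ or $\tau=R^2$. Since $\mathbb E|X_\tau|^2=\mathbb E\tau$ and $\tau+|X_\tau|^2\ge R^2$, we have $\mathbb E\tau\ge R^2/2$.

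Put

$$P_k:=\{X_i\mid i\le k,\ i<\tau\}+\Pi .$$

By Lemma 2.3, (T3) holds with $G_k=cK$ for $k<\tau$ and $G_k=0$ afterwards. This is a test of radius $2R$, size $KR^2$ and gain at least $cKR^2$.

Let $s$ be the number of sites visited before time $\tau$. For $m=3$ we use $s\le R^2$ and take $K:=\lfloor R^{1/18}\rfloor$. For $m=2$, the expected number of sites visited in $R^2$ steps is $O(R^2/\log R)$ by [6], and we take $K:=\lfloor\log^{1/8}R\rfloor$. In both cases $K^{2m}\,\mathbb Es^{1/m}\le CR$, so $\mathbb E\Gamma(P_T)\le CR$ by Lemma 2.5. Lemma 2.2 now gives

$$\kappa+\varepsilon KR^2\ge c_1K.\tag{2.2}$$

It remains to choose the largest $R$ with $\varepsilon R^2\le c_1/2$. $\square$

In high dimensions a recursive test does better.

**Theorem 2.7.** There are numbers $\alpha_n\to1$ such that, for every sufficiently large $n$, one has $\kappa\ge c\,\varepsilon^{-\alpha_n}$ for all sufficiently small $\varepsilon>0$.

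**Proof.** Let $m:=n-1\ge3$ and $L:=3\sqrt{\log m}$. We construct tests of size $m^j$ and radius $(18L^2\sqrt m)^j$, with gain at least $(m/2)^j$, and with $\Gamma(P_T)\le(3L)^j$ along every path. For $j=0$ take $P_0=P_1=\{0\}$, $X_1=\pm e_1$ with equal probabilities, and $G_0=1$.

Suppose that a test of radius $r$ and gain $G$ satisfies $\Gamma(P_T)\le\gamma$. Take $m$ independent copies of it, with final positions $z_1,\dots,z_m$, and independent fair signs $\sigma_1,\dots,\sigma_m$. Put $\Lambda:=16L^2r$.

The new test has stages $i=1,\dots,m$. At stage $i$ the martingale jumps by $\Lambda\sigma_ie_i$, with zero gain, to

$$x_i:=\Lambda\sum_{l\le i}\sigma_le_l+\sum_{l<i}z_l .$$

It then runs the $i$-th copy translated by $x_i$, and the points of that copy are added to the current set. We stop permanently before stage $i$ unless

$$\Big|\sum_{l\in J}z_l\Big|\le Lr\sqrt{\#J}\quad\text{for all intervals }J\subset\{1,\dots,i-1\}.\tag{2.3}$$

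The $z_l$ are independent, centered and bounded by $r$. By the Hilbert space form of Hoeffding's inequality [13, Theorem 3.5], each inequality in (2.3) fails with probability at most $2e^{-L^2/2}$. So each stage is run with probability at least $1/2$, and this event is independent of the copy used at that stage. The new gain is thus at least $mG/2$. The size is multiplied by $m$, and the new radius is at most $(\Lambda+Lr)\sqrt m+r\le18L^2\sqrt m\,r$.

To estimate $\Gamma$, fix a path. For each stage $i$ that is run, choose a convex $\gamma$-Lipschitz function $u_i$, sharp on the points of that stage, with $u_i(x_i)=0$. Put

$$b_i:=\sum_{l=1}^m\Big(\sqrt{|i-l+1|}-\sqrt{|i-l|}\Big)\sigma_le_l,\qquad v_i(y):=u_i(y)+2\gamma\langle b_i,y-x_i\rangle .$$

Then $|b_i|^2\le2(1+\log m)\le L^2$. Let $k\ne i$ be another stage that is run, and let $s:=\sqrt{|i-k|}\ge1$. By telescoping and (2.3),

$$|x_k-x_i|\le(\Lambda+Lr)s,\qquad\langle b_i,x_k-x_i\rangle\le(-\Lambda+L^2r)s .$$

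For $|y-x_k|\le2r$ it follows that

$$v_i(y)-v_k(y)\le\gamma\big(-\Lambda s+Lrs+2L^2rs+4r+8Lr\big)\le\gamma s(15L^2r-\Lambda)<0 .$$

Hence $\max_iv_i$ coincides with $v_k$ near the points of stage $k$. It is sharp on the whole set, and its Lipschitz constant is at most $3L\gamma$. This completes the induction.

Lemma 2.2 gives, for all $j\ge0$,

$$\kappa+\varepsilon m^j\ge c_2m^{\beta j},\qquad\beta:=\frac12-\frac{\log(108L^3)}{\log m}.$$

For large $m$ we have $\beta>0$. Take the largest $j$ with $\varepsilon m^{(1-\beta)j}\le c_2/2$. Then $\kappa\ge c\,\varepsilon^{-\beta/(1-\beta)}$, and $\beta/(1-\beta)\to1$ as $n\to\infty$. $\square$

Since $\kappa_n(\varepsilon)\ge1$ always, Theorems 2.6 and 2.7 prove the lower bounds of Theorem 1.1 for all $\varepsilon\le1/2$. They also settle the case $\varepsilon=0$.

**Corollary 2.8.** Let $n\ge3$, and let a representative satisfy $Q(h_1+h_2)\le Qh_1+Qh_2$ on $\mathcal H$. Put $\pi(h):=|Qh|_\infty$. Then $\pi$ is unbounded on every neighborhood of $0$ in $(\mathcal H,\|\cdot\|)$ and does not have the Baire property. Moreover, $Qp\ne0$ for some sublinear $p$.

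**Proof.** The function $\pi$ is subadditive. Suppose that it is bounded near $0$. Then $\pi(h)\le\kappa(1+\|h\|)$ for some $\kappa$. The decreasing limit of $2^{-k}Q(2^kh)$ is a subadditive representative bounded by $\kappa\|h\|$. This contradicts Theorem 2.6 as $\varepsilon\to0$.

If $\pi$ had the Baire property, some set $\{h\mid\pi(h)\le k,\ \pi(-h)\le k\}$ would be nonmeager and have the Baire property. By Pettis' theorem its difference set would be a neighborhood of $0$, and $\pi\le2k$ there.

Finally, choose $h_k$ with $\|h_k\|\le2^{-k}$ and $\pi(h_k)\to\infty$. Take $q_k\in\mathcal C(h_k)$ with $|q_k|_\infty\le2^{-k}$, and put $q:=\sum q_k$. The functions $h_k+q$ are sublinear, and $\pi(h_k+q)\ge\pi(h_k)-\pi(-q)\to\infty$. $\square$

**Remark.** The superderivative (1.1) is subadditive in $h$ and bounded by $2\rho(h)$ on the unit sphere. Hence it is not a representative for $n\ge3$, and $(H^+)$ and $(H^-)$ cannot both hold for all functions.

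## 3. Calculus on representatives

We call a positively homogeneous functional $F:\mathcal H\to[0,\infty)$ *admissible* if, for finite families,

$$F(h)\le\sum_iF(h_i)\quad\text{whenever}\quad\sum_i\mathcal C(h_i)\subset\mathcal C(h).\tag{3.1}$$

Admissible functionals are sublinear, and nonnegative combinations of them are admissible. The infimum over $\mathcal C(h)$ of a nonnegative sublinear functional of $q$ is admissible. Examples are $\rho(h)$ and $\bar h(d)$.

We shall construct a representative whose values are close to admissible functionals. Dimension three is special because of the following expansion.

**Lemma 3.1.** Let $n=3$ and let $J\ge1$ be an integer. There are $M\le32\cdot4^J$, a linear map $a:\mathcal H\to\mathbb R^M$ continuous for $|\cdot|_\infty$, and vectors $\phi(d)\in\mathbb R^M$, $|d|=1$, such that for every sublinear $q$,

$$|a(q)|_1\le72(J+1)|q|_\infty,\qquad|\phi(d)|_1\le J+1,$$

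$$|q(d)-\langle a(q),\phi(d)\rangle|\le2^{2-J}|q|_\infty .$$

**Proof.** Consider one face of the cube $[-1,1]^3$. For $0\le j\le J$, let $I_jq$ be the piecewise bilinear interpolant of $q$ on the grid of mesh $\delta=2^{1-j}$, and put $I_{-1}q:=0$. Let $\phi_{j,v}$ be the nodal basis functions of this grid. They are nonnegative and sum to $1$ for each $j$. We have

$$I_Jq=\sum_{j,v}a_{j,v}(q)\,\phi_{j,v},\qquad a_{j,v}(q):=q(v)-I_{j-1}q(v),$$

and $|q-I_Jq|\le2^{2-J}|q|_\infty$ on the face.

Fix $j\ge1$. Let $\Delta_1,\Delta_2$ be the second differences of $q$, with step $\delta$, along the axes $e_1,e_2$ of the face. They are nonnegative. The coefficient $a_{j,v}$ vanishes at old nodes. At the midpoint of an old edge parallel to $e_i$ it equals $-\frac12\Delta_i(v)$. At the center of an old square it equals

$$-\tfrac12\Delta_2(v)-\tfrac14\Delta_1(v+\delta e_2)-\tfrac14\Delta_1(v-\delta e_2).$$

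Each second difference thus occurs with total weight at most $1$.

Along each of the $2(2^j+1)$ grid lines, the second differences telescope to at most $2\delta|q|_\infty$. Hence $\sum_v|a_{j,v}(q)|\le12|q|_\infty$. This bound also holds for $j=0$. Now collect the six faces, assign each ray to one face that it meets, and extend the $\phi_{j,v}$ homogeneously. $\square$

**Theorem 3.2.** Let $0<\varepsilon\le1/2$. There are a positively homogeneous representative $Q$ and admissible functionals $F_d$ such that

$$|Qh(d)-F_d(h)|\le\tfrac\varepsilon2\rho(h),\qquad h\in\mathcal H,\ |d|=1.\tag{3.2}$$

Moreover, (1.2) holds with $\kappa=2$ for $n\le2$, with $\kappa=C\log^3(1/\varepsilon)$ for $n=3$, and with $\kappa=C/\varepsilon$ for $n\ge4$.

**Proof.** *The case $n\le2$.* Every quasidifferential contains a minimal one, and minimal ones are unique up to translation [9], [14]. So there is $q_0\in\mathcal C(h)$ such that each $q\in\mathcal C(h)$ majorizes $q_0$ plus a linear function. Therefore $\bar h(d)=q_0(d)+q_0(-d)$, and $\bar h\in\mathcal C(h)$. Take $Qh(d)=F_d(h)=\bar h(d)$.

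*The case $n\ge4$.* Among the $q\in\mathcal C(h)$ with $|q|_\infty=\rho(h)$, take the one of least $L^2$ norm on the sphere. With a fixed smooth probability density $\omega$ supported in $\mathbb B$, put

$$\tilde q(d):=\int q\big(d+\tfrac\varepsilon2|d|z\big)\,\omega(z)\,dz .$$

Then $|q-\tilde q|_\infty\le\varepsilon\rho(h)/2$. The function $\tilde q$ is positively homogeneous and smooth off the origin. At a unit vector $d$ its Hessian annihilates $d$ and has norm at most $C_2\rho(h)/\varepsilon$. Hence $C_2\varepsilon^{-1}\rho(h)|\cdot|-\tilde q$ is sublinear. Take

$$Qh:=q-\tilde q+C_2\varepsilon^{-1}\rho(h)|\cdot|,\qquad F_d:=C_2\varepsilon^{-1}\rho .$$

*The case $n=3$.* Apply Lemma 3.1 with the least $J$ such that $24\cdot2^{-J}\le\varepsilon$, and put $L:=72(J+1)$. For $\xi$ in the cube $\Xi:=[-1,1]^M$ define

$$H_\xi(h):=\min_{q\in\mathcal C(h)}\big(\langle\xi,a(q)\rangle+2L|q|_\infty\big).$$

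The minimized expression is sublinear in $q$ and lies between $L|q|_\infty$ and $3L|q|_\infty$. So $H_\xi$ is admissible and $H_\xi\le3L\rho$. Minimizers exist, and they lie in the compact convex set

$$\mathcal K(h):=\{q\in\mathcal C(h)\mid|q|_\infty\le3\rho(h)\}.$$

As a function of $\xi$, $H_\xi(h)$ is concave and Lipschitz. Wherever its gradient exists, it equals $a(q)$ for every minimizer $q$.

Put $\nu:=2\log(2M)$, and let $\omega_0(\xi):=(\nu/2)^Me^{-\nu|\xi|_1}$. This probability density gives mass at least $1/2$ to $\frac12\Xi$. Multiply it by the cutoff

$$\min\big\{1,\ \max\{0,\ 2-2\max_i|\xi_i|\}\big\}$$

and normalize. The result is a Lipschitz probability density $\omega$ on $\Xi$ that vanishes on the boundary and satisfies $|\partial_i\omega|\le2(\nu+2)\omega_0$ almost everywhere. With $W:=2(\nu+2)(J+1)$ we get

$$|\langle\nabla\omega(\xi),\phi(d)\rangle|\le W\omega_0(\xi),\qquad|d|=1.\tag{3.3}$$

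The vector

$$a^*(h):=\int_\Xi\nabla_\xi H_\xi(h)\,\omega(\xi)\,d\xi=-\int_\Xi H_\xi(h)\,\nabla\omega(\xi)\,d\xi$$

lies in the compact convex set $a(\mathcal K(h))$. Among the $q\in\mathcal K(h)$ with $a(q)=a^*(h)$, let $q_h$ be the one of least $L^2$ norm on the sphere. Define

$$Qh:=q_h+\Big(W\int_\Xi H_\xi(h)\,\omega_0(\xi)\,d\xi\Big)|\cdot|,$$

$$F_d(h):=\int_\Xi H_\xi(h)\big(W\omega_0(\xi)-\langle\nabla\omega(\xi),\phi(d)\rangle\big)\,d\xi .$$

Then $Q$ is a positively homogeneous representative, and $F_d$ is admissible by (3.3). For $|d|=1$, Lemma 3.1 gives

$$|Qh(d)-F_d(h)|=|q_h(d)-\langle a(q_h),\phi(d)\rangle|\le12\cdot2^{-J}\rho(h),$$

which proves (3.2). Finally, $|Qh|_\infty\le(3+3LW)\rho(h)$, and $LW=O(J^3)$. $\square$

In the following rules, $[\underline\partial f,\overline\partial f]$ is the quasidifferential at $x$ chosen in Theorem 3.2, and $\rho(f):=\rho(f'(x;\cdot))$. The functions $f_i$ are finite in number and quasidifferentiable at $x$.

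**Rule 3.3.** If $f=\sum_if_i$ and $r:=\varepsilon\sum_i\rho(f_i)$, then

$$\underline\partial f\subset\sum_i\underline\partial f_i+r\mathbb B,\qquad\overline\partial f\subset\sum_i\overline\partial f_i+r\mathbb B .$$

**Proof.** Suppose that $\sum_i\mathcal C(h_i)\subset\mathcal C(h)$. Use (3.2), and apply (3.1) to both $F_d$ and $\rho$. This gives

$$Qh\le\sum_iQh_i+\varepsilon\sum_i\rho(h_i)\,|\cdot|.\tag{3.4}$$

The hypothesis holds for $h=\sum_ih_i$, and (3.4) is then the second inclusion. Adding $h$ to both sides gives the first. $\square$

This completes the proof of Theorem 1.1. Since $Q$ is positively homogeneous, Rule 3.3 also applies to $\sum\lambda_if_i=\sum|\lambda_i|(\operatorname{sign}\lambda_i)f_i$. It therefore covers the directional derivatives of products and quotients.

**Rule 3.4.** Let $f=\max_if_i$, $A:=\{i\mid f_i(x)=f(x)\}$ and $r:=\varepsilon\sum_{i\in A}\rho(f_i)$. Then

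$$\underline\partial f\subset\operatorname{co}\bigcup_{k\in A}\Big(\underline\partial f_k-\sum_{i\in A\setminus\{k\}}\overline\partial f_i\Big)+r\mathbb B,\qquad\overline\partial f\subset\sum_{i\in A}\overline\partial f_i+r\mathbb B .$$

**Proof.** Here $h=\max_{i\in A}h_i$. For $q_i\in\mathcal C(h_i)$, the function

$$h+\sum_{i\in A}q_i=\max_{k\in A}\Big(h_k+q_k+\sum_{i\in A\setminus\{k\}}q_i\Big)$$

is sublinear. So (3.4) applies and gives the second inclusion. For the first, add $h$ and use the same identity with $q_i=Qh_i$. $\square$

When only linear combinations of finitely many given functions are needed, the error can be removed.

**Theorem 3.5.** Let $n=3$, and let $V\subset\mathcal H$ be a subspace of dimension $N\ge2$. There is a positively homogeneous map $\tilde Q$ on $V$ such that

$$\tilde Qh\in\mathcal C(h),\qquad\tilde Q(h_1+h_2)\le\tilde Qh_1+\tilde Qh_2,\qquad|\tilde Qh|_\infty\le C\log^3N\,\|h\| .$$

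For every large $N$ there is a subspace of dimension at most $N$ on which the factor in front of $\|h\|$ cannot be less than $c\log^{1/8}N$. For $n\ge4$ there is one on which it cannot be less than $cN^{1/55}$.

**Proof.** By John's theorem, $V$ has a Euclidean norm with $|h|_V\le\|h\|\le\sqrt N|h|_V$. Let $Z$ be a standard Gaussian vector for this norm. Take $Q$ and $F_d$ from Theorem 3.2 with $\varepsilon:=c_3N^{-5}$, where $c_3$ is a small constant.

On $V$ the functions $\rho$, $H_\xi$ and $a^*$ are continuous. So $q_h$ is the unique minimizer of a continuous function over a compact set with closed graph in $h$, and $Q$ is Borel on $V$. Define

$$\tilde Qh:=\mathbb E\,Q\big(h+|h|_VZ/N\big)+|h|_V\,|\cdot| .$$

Since $\mathbb EZ=0$, this function belongs to $\mathcal C(h)$. Since $\mathbb E\|Z\|\le N$, it has the required size. It remains to show that $\tilde Qh(d)$ is convex in $h$ for $|d|=1$.

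Write $Qh(d)=F_d(h)+e(h)$, where $|e(h)|\le\varepsilon\|h\|$. The function $\mathbb EF_d(h+tZ/N)$ is convex in $(h,t)$ and even in $t$. Hence it remains convex after the substitution $t=|h|_V$.

The function $\tilde e(h):=\mathbb E\,e(h+|h|_VZ/N)$ is positively homogeneous and smooth off $0$. Differentiating the Gaussian density twice, we find that for $|h|_V=1$ its Hessian has norm at most

$$C\varepsilon N^{5/2}\,\mathbb E(1+|Z|_V)^5\le C\varepsilon N^5\le1 .$$

This Hessian annihilates $h$, so $\tilde e+|\cdot|_V$ is convex. This proves the first assertion.

For the lower bounds, the proof of (2.2) uses the representative only on the span of the $g_p$. That span has dimension at most $CKR^m$. Put $\varepsilon=0$ in (2.2) and choose the largest $R$ with $CKR^m\le N$. $\square$

**Remark.** Size has been measured by the radius alone, and for $n\ge3$ the quasidifferentials constructed above are in general not minimal under inclusion. We have not determined the exact power of the logarithm for $n=3$, nor the exact exponent for a fixed $n\ge4$.
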